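# Worst-case convergence rate of the MHS\* and MPRP\* conjugate gradient methods with exact line search on ill-conditioned strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate gradient formulas are often modified in order to obtain a convergence proof, while the effect on speed is left to experiments. The MHS\* and MPRP\* methods add the term $\xi\|d_k\|\|g_{k+1}\|$ to the denominator of the conjugate gradient coefficient. In this paper, their worst-case linear rate over all smooth strongly convex functions with condition number $\kappa$ is studied under exact line search. For every fixed $\xi>0$ and all sufficiently large $\kappa$, this rate is strictly better than that of steepest descent. For $\xi>3.1446\ldots$ and $\kappa\ge\kappa_0(\xi)$, we determine the rate exactly. Three-dimensional examples show that the same formula fails for $\xi<2.1946\ldots$ and large $\kappa$. Finally, for the values $\xi=1.3$ and $\xi=1.5$ tested by the authors of the methods, the gain over steepest descent as $\kappa\to\infty$ exceeds a factor of two and is determined to within one percent.

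**Keywords:** Conjugate gradient method; Exact line search; Worst-case rate; Strong convexity; Lyapunov function.

## 1 Introduction

Nonlinear conjugate gradient (CG) methods cost little more per iteration than steepest descent and are usually much faster. We consider the problem
$$\min\{f(x):x\in\mathbb R^n\}.\tag{1}$$
Here $f$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu>1$. With $g_k=\nabla f(x_k)$, a CG method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0.\tag{2}$$
Two classical coefficients are
$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\ \ [4],\qquad \beta_k^{PRP}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{\|g_k\|^2}\ \ [8,9].$$
Throughout the paper, $\alpha_k$ is given by exact line search, so that
$$g_{k+1}^Td_k=0,\qquad g_k^Td_k=-\|g_k\|^2.\tag{3}$$

In 2017, de Klerk, Glineur, and Taylor [2] proved that the exact worst-case factor by which steepest descent reduces $f-f^*$ on $\mathcal F_{\mu,L}$ is $\big(\frac{\kappa-1}{\kappa+1}\big)^2$. Later, Das Gupta, Freund, Sun, and Taylor [1] obtained worst-case bounds for FR and PRP, with examples on which these methods do no better than steepest descent. Karimi and Vavasis [7] obtained an accelerated guarantee by combining CG with accelerated gradient steps. For the heavy-ball method with fixed parameters, Goujaud, Taylor, and Dieuleveut [5] ruled out acceleration by means of cycles on roots of unity, and Hernanz [6] studied the optimal rate constant using spirals.

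Recently, Yacine and Abd Elhamid [12] proposed the coefficients
$$\beta_k^{MHS^*}=\frac{\|g_{k+1}\|^2-\eta_1\frac{|g_{k+1}^Td_k||g_{k+1}^Tg_k|}{\|d_k\|\|g_k\|}}{d_k^T(g_{k+1}-g_k)+\xi_1\|d_k\|\|g_{k+1}\|},\qquad
\beta_k^{MPRP^*}=\frac{\|g_{k+1}\|^2-\eta_2\frac{|g_{k+1}^Td_k||g_{k+1}^Tg_k|}{\|d_k\|\|g_k\|}}{\|g_k\|^2+\xi_2\|d_k\|\|g_{k+1}\|},$$
where $\eta_1,\eta_2\in[0,1]$, $\xi_1>1$, and $\xi_2>0$. They proved $\liminf\|g_k\|=0$ under a strong Wolfe line search and reported good numerical results with $\xi_1=1.5$ and $\xi_2=1.3$.

The added term keeps the sine of the angle between $d_k$ and $-g_k$ below $\bar s=(1+\xi^2)^{-1/2}$. The known theory ([2, Theorem 5.1] and [1, Corollary 1.1]) therefore gives the steepest descent bound with $\kappa$ replaced by the larger number $\kappa(1+\bar s)/(1-\bar s)$. We ask whether the term only limits the loss against steepest descent, or whether it makes the methods faster in the worst case. For large $\kappa$ it makes them faster, and for a range of $\xi$ we find the rate exactly. We know of no published exact worst-case linear rate on $\mathcal F_{\mu,L}$ for an unrestarted nonlinear CG formula.

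Section 2 states the results and describes the search direction. Section 3 constructs a Lyapunov function. Section 4 gives the worst-case examples, and Section 5 proves the exact rate. Conclusions are drawn in the last section.

## 2 Formulas and algorithm

By (3), both methods reduce to
$$\beta_k=\frac{\|g_{k+1}\|^2}{\|g_k\|^2+\xi\|d_k\|\|g_{k+1}\|}.\tag{4}$$
We fix $\xi>0$. All constants below may depend on $\xi$, but not on $\kappa$, $f$, or $n$.

### 2.1 Main contributions

Define
$$W_N(\kappa)=\sup\frac{f(x_N)-f^*}{f(x_0)-f^*},\qquad \rho(\kappa)=\limsup_{N\to\infty}W_N(\kappa)^{1/N},$$
where the supremum is over all $n$, all $f\in\mathcal F_{\mu,L}$, and all nonoptimal $x_0$. Let $b\in(0,1)$ be the unique solution of
$$(1-b)\sqrt{1-b^2}=\xi b.$$
The number $b$ decreases with $\xi$. It equals $\sqrt5-2$ at $\bar\xi=\sqrt{8(\sqrt5-1)}=3.1446\ldots$, and it equals $(\sqrt{13}-3)/2$ at $\underline\xi=2.1946\ldots$.

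Let $(r_\kappa,s_\kappa)$ be the solution in $(0,1)^2$ of
$$\frac1s-\frac1r=\frac{\xi}{\sqrt{1-s^2}},\qquad \frac{(1+r)(1+s)}{(1-r)(1-s)}=\kappa.\tag{5}$$
It is unique because the first equation makes $s$ an increasing function of $r$.

**Theorem 1.** *Let $\xi>\bar\xi$, and let the line search be exact. There is $\kappa_0(\xi)$ such that, for $\kappa\ge\kappa_0(\xi)$,*
$$W_N(\kappa)=\big(1+O(\kappa^{-1/2})\big)\,r_\kappa^{2N}\quad\text{uniformly in }N.$$
*In particular, $\rho(\kappa)=r_\kappa^2$.*

To compare with steepest descent, let $S_-$ and $S_+$ be the lower and upper limits of $\frac\kappa4\log\frac1{\rho(\kappa)}$ as $\kappa\to\infty$. For steepest descent both limits equal 1. Put
$$S_1=\frac{(\sqrt{2b}+\sqrt{1+b})^2}{2},\qquad S_2=\frac{1+b}{1-b},\qquad S_3=\frac{3(1+b+b^2)}{2(1-b)(1+2b)}.$$

**Theorem 2.** *Under exact line search, the following statements hold.*

* *For every $\xi>0$, we have $1<S_-\le S_+\le\min\{S_2,S_3\}$.*
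* *If $5/4\le\xi\le\bar\xi$, then $S_-\ge S_1$. If $\xi\ge\bar\xi$, then $S_-=S_+=S_2$.*
* *If $\xi<\underline\xi$, then $\rho(\kappa)>r_\kappa^2$ for all sufficiently large $\kappa$.*

### 2.2 Algorithm

**Algorithm 1**

Step 1: Choose $x_0$, and set $d_0=-g_0$ and $k=0$.

Step 2: If $g_k=0$, stop. All later iterates are understood to equal $x_k$.

Step 3: Let $x_{k+1}$ minimize $f$ on the line $x_k+\mathbb Rd_k$.

Step 4: Compute $d_{k+1}$ from (2) and (4), increase $k$ by one, and return to Step 2.

### 2.3 The search direction

Let $n_k=-d_k/\|d_k\|$, and let $\theta_k\in[0,\pi/2)$ be the angle between $n_k$ and $g_k$. The letters $s,c,t$ always denote the sine, cosine, and tangent of one angle. Put
$$R(t)=\frac{s}{1-\xi t},\qquad 0<t<1/\xi.$$
This function increases from 0 to $\infty$, and the first equation in (5) says that $R(t)=r$. Thus $R(t_*)=1$ at the point $t_*$ where $s=1-\xi t_*=b$.

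**Lemma 1.** *If $g_{k+1}\neq0$, then*
$$n_{k+1}=c_{k+1}\frac{g_{k+1}}{\|g_{k+1}\|}+s_{k+1}n_k,\qquad \cot\theta_{k+1}=\xi+\frac{g_k^Tn_k}{\|g_{k+1}\|}.\tag{6}$$
*Consequently, $0<t_{k+1}<1/\xi$ and $g_{k+1}^Tn_{k+1}=R(t_{k+1})\,g_k^Tn_k$.*

*Proof.* By (3), the sum $-d_{k+1}=g_{k+1}+\beta_k\|d_k\|n_k$ is orthogonal. Hence $\cot\theta_{k+1}=\|g_{k+1}\|/(\beta_k\|d_k\|)$. Using (4) and $g_k^Tn_k=\|g_k\|^2/\|d_k\|$, we obtain (6). The last identity follows from $c/(\cot\theta-\xi)=R(t)$. ∎

## 3 Convergence analysis

Algorithm 1 is invariant under translations and under positive scaling of $f$. We may therefore make the following assumption.

**Assumption 1.** The function $f\in\mathcal F_{\mu,L}$ has minimizer $0$ and minimum $0$. Moreover, $\mu=\varepsilon$ and $L=1/\varepsilon$, where $\varepsilon=\kappa^{-1/2}$.

We use the interpolation theorem of Taylor, Hendrickx, and Glineur [10, Theorem 4].

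**Theorem 3.** *Let finitely many triples $(x_i,g_i,f_i)$ be given. There is $f\in\mathcal F_{\mu,L}$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ if and only if, for all $i,j$,*
$$I_{ij}:=f_i-f_j-g_j^T(x_i-x_j)-\frac\mu2\|x_i-x_j\|^2-\frac{\|g_i-g_j-\mu(x_i-x_j)\|^2}{2(L-\mu)}\ge0.$$

### 3.1 A scalar description of one step

For $x_k\ne0$, put $F_k=2(L-\mu)f(x_k)$, $G_k=g_k/(\varepsilon\sqrt{F_k})$, and $e_k=x_k/\|x_k\|$. The *state* at iteration $k$ is $\omega=(V,t,\nu,h,\chi)$, where
$$V=G_k^Tn_k,\quad t=t_k,\quad \nu=e_k^Tn_k,\quad h=G_k^Te_k,\quad \chi=\|x_k\|/\sqrt{F_k}.$$
We write $a=V/c=\|G_k\|$ and $m=(1+\chi^2)/(2\chi)\ge1$. A subscript $+$ refers to the next state. Define $D,\ell,r,\vartheta$ by
$$\frac{F_{k+1}}{F_k}=r^2=1-\varepsilon^2D,\qquad x_k-x_{k+1}=\varepsilon\ell\|x_k\|n_k,\qquad \vartheta^2=1-2\varepsilon\ell\nu+\varepsilon^2\ell^2,$$
with $r,\vartheta\ge0$. Thus $D$ is the scaled progress of the step. Let $\Omega$ be the set of states with
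$$V>0,\quad 0\le t\le1/\xi,\quad |\nu|\le1,\quad 0<\chi\le2,\quad m\le h\le a.$$

**Lemma 2.** *Let $\varepsilon\le(1-\bar s)/2$, $z>0$, and $\lambda\in\mathbb R$. Every step with $x_{k+1}\neq0$ has $\omega,\omega_+\in\Omega$ and $a,a_+\le\sqrt2/\varepsilon$. It also satisfies*
$$r\chi_+=\vartheta\chi,\qquad rV_+=R(t_+)V,\qquad \vartheta\nu_+=\vartheta c_+^2h_+/V_++s_+(\nu-\varepsilon\ell),\tag{7}$$
$$p:=h-m-\frac{\varepsilon^2a^2}{2\chi}\ge0,\qquad p_+\ge0,\qquad q:=D-M-\ell^2\chi^2+2\varepsilon\ell\chi V\ge0,\tag{8}$$
$$a^2+a_+^2+\ell^2\chi^2\le C_0D.\tag{9}$$
*Here $C_0$ is a constant, and*
$$M=M_1(\omega)+(1-z^2)r^2a_+^2+2\lambda zr\vartheta h_+,$$
$$M_1(\omega)=\Big(1-\frac{s^2}{z^2}\Big)a^2+\frac{2\lambda}{z}(V\nu-h)-\lambda^2(1-\nu^2).$$

*Proof.* We have $\vartheta e_{k+1}=e_k-\varepsilon\ell n_k$, so (7) follows from Lemma 1. The two inequalities of Theorem 3 between $x_k$ and $0$ give
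$$2h\chi\ge1+\chi^2+\varepsilon^2a^2,\qquad 1\ge(1-\varepsilon)(\varepsilon^2a^2+\chi^2).$$
These prove $p\ge0$, $\omega\in\Omega$, and $a\le\sqrt2/\varepsilon$. The same argument applies to $x_{k+1}$.

By (3), the inequality $I_{k,k+1}\ge0$ reads
$$D\ge\|G_k-rG_{k+1}\|^2+\ell^2\chi^2-2\varepsilon\ell\chi V.\tag{10}$$
Using $G_{k+1}^Tn_k=0$ and $G_{k+1}^Te_k=\vartheta h_+$, we obtain
$$\|G_k-rG_{k+1}\|^2=M+\big\|zrG_{k+1}-z^{-1}(G_k-Vn_k)-\lambda(e_k-\nu n_k)\big\|^2.$$
Hence $q\ge0$.

Finally, $|G_k^TG_{k+1}|\le\bar s\,aa_+$, so (10) gives $D\ge(1-\bar s-\varepsilon)(a^2+r^2a_+^2+\ell^2\chi^2)$. This proves (9) if $r^2\ge1/2$. Otherwise, we also use $a_+^2\le2/\varepsilon^2\le4D$. ∎

For fixed $z$ and $\lambda$, a tuple $T=(\omega,\omega_+,\ell,D)$ with $\omega,\omega_+\in\Omega$ that satisfies (7)–(9) is called an *$\varepsilon$-transition*. This definition also makes sense for $\varepsilon=0$.

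Suppose that $D$ is bounded and $\varepsilon\to0$. Then (9) and $m\le a$ bound all variables and keep $V,V_+,\chi,\chi_+$ away from zero. By (7), $t_+$ stays in a compact subset of $(0,1/\xi)$. We obtain the following compactness property.

**(C)** Every sequence of $\varepsilon_i$-transitions with $\varepsilon_i\to0$ and bounded $D$ has a subsequence converging to a $0$-transition.

### 3.2 An inequality for the angle

For $0<z\le1$, put $\zeta=1-z^2$ and
$$\varphi(t)=\sqrt{1-\zeta^2(1+t^2)},\qquad w=1+\varphi,\qquad P=sR,\qquad Q=P-s^2=\xi tP.$$
A subscript $*$ denotes the value at $t_*$, so $P_*=b$ and $Q_*=b(1-b)$.

**Lemma 3.** *For every $\xi>0$, there are $z\in(0,1]$, $\lambda>2$, $A>0$, and $B\in\mathbb R$ with the following property. If $0<t<1/\xi$, $\delta>0$, $\eta\ge0$, and $\delta_+=Q+P\delta+c^2\eta$, then $\varphi(t)>0$ and*
$$\Theta:=w(1+\delta_+)-\zeta(1+\eta)+A\log\frac{\delta_+}{\delta}-B\log R-\lambda z\ge0.$$
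*For $5/4\le\xi\le\bar\xi$, one can take $\lambda^2=4S_1$. For $\xi>\bar\xi$, one can take $\lambda^2=4S_2$ and $z>\sqrt b$. In these two cases there is $k_1>0$ such that*
$$\Theta\ge k_1\big[(t-t_*)^2+\eta+Y-1-\log Y\big],\qquad Y=\frac{wP\delta}{w_*b^2}.\tag{11}$$

*Proof.* For general $\xi$, take $z=1$ and $B=3A$. Then $w=2$, and
$$\Theta+\lambda\ge2+2Q+A\log(P/R^3).$$
We have $P\ge bR^2$ for $R\le1$ and $P\ge bR$ for $R\ge1$. If $R\le b/2$, the last term is therefore at least $A\log2$. If $R\ge b/2$, then $Q/R=\xi ts$ is bounded away from zero, and $R^{-1}\log(P/R^3)$ is bounded below. For small $A$, the infimum of the right-hand side thus exceeds 2. We take this infimum as $\lambda$.

From now on, let $\xi\ge5/4$. Then $b<0.425$.

*Choice of the constants.* If $\xi\le\bar\xi$, take $z=\sqrt b$. If $\xi>\bar\xi$, then $1-b^2>4b$, and we take the root $z\in(\sqrt b,1)$ of $z+b/z=\sqrt{1-b^2}$. Set
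$$A=\frac{w_*b^2}{1-b},\qquad \lambda=\frac{w_*(1+b)-\zeta}{z}=z+\frac bz+\sqrt{\frac{1+b}{1-b}}\,\sqrt{2+2b-\Big(z+\frac bz\Big)^2}.$$
This gives $\lambda^2=4S_1$ and $\lambda^2=4S_2$, respectively. In both cases $\lambda>2$.

Since $0<\zeta\le1-b$ and $3b\le(2-b)(1-b^2)$, we have
$$3\zeta^2/\xi^2\le3b^2/(1-b^2)\le b(2-b)\le1-\zeta^2.$$
It follows that $\varphi^2\ge2\zeta^2/\xi^2>0$ and $\zeta<\xi^2/(1+\xi^2)\le c^2$.

Put $v=\xi t$, $\gamma=1-v$, and $\psi=-tw'/w=\zeta^2t^2/(\varphi w)$. Then
$$2s^2\le t\le\frac{4v}5,\quad \frac{\zeta^2t^2}{\varphi^2}\le\frac{v^2}2,\quad \psi\le\frac{v^2}4,\quad t\psi'=\psi\Big(2+\frac{\zeta^2t^2}{\varphi^2}+\psi\Big)\le\frac{3v^2}4.\tag{12}$$

*Reduction to one variable.* Concavity of the logarithm gives
$$\log\frac{\delta_+}b\ge(1-b)\log\frac Q{Q_*}+b\log\frac{P\delta}{b^2}.$$
We also have $wP\delta=w_*b^2[1+\log Y+(Y-1-\log Y)]$. After substitution, the terms in $\log\delta$ cancel, and
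$$\Theta\ge U(t)-U(t_*)-B\log R+w_*b^2(Y-1-\log Y)+(wc^2-\zeta)\eta,\tag{13}$$
where
$$U=w(1+Q)+w_*b^2\Big(\log(wQ)+\frac{\log P}{1-b}\Big).$$

Let a dot denote differentiation with respect to $\log R$, and put $\tau=\dot t/t$. Then $1/\tau=1/\gamma-s^2$, that is, $\tau=\gamma(1+t^2)/(1+vt^2)$. Also, $\dot P/P=1+c^2\tau$ and $\dot Q/Q=1+c^2\tau+\tau$. Therefore,
$$\dot U=w_*b^2\Big(3+\frac2{1-b}\Big)+t^2H(t),$$
where
$$H=\frac{(wQ)^{\textstyle\cdot}}{t^2}-(w+w_*b^2)\frac{\psi\tau}{t^2}-w_*b^2\Big[\frac{1-\tau}{t^2}+\frac{2-b}{1-b}\cdot\frac{1-c^2\tau}{t^2}\Big].$$

*The derivative of $H$ is positive.* We treat its terms separately.

(a) The function $(1-c^2\tau)/t^2=\xi(t+1/t)/(1+\xi t^3)$ decreases, since $t<1$.

(b) We have $(1-\tau)/t^2=(\xi/t-1+2\xi t)/(1+\xi t^3)$. Its derivative has the sign of $2-t^{-2}+3t^2-4\xi t-4\xi t^3$. This is negative, since $2-t^{-2}\le t^2$ and $t<\xi$.

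(c) We have $\psi\tau/t^2=\zeta^2(\varphi/w)(\tau/\varphi^2)$, and both $w$ and $\varphi/w$ decrease. By $\tau\ge\gamma$ and (12),
$$t\Big(\log\frac{\varphi^2}\tau\Big)'=\tau\Big(\frac v{\gamma^2}-2s^2c^2\Big)-\frac{2\zeta^2t^2}{\varphi^2}\ge\frac v\gamma-v-v^2\ge0.$$
Hence $(w+w_*b^2)\psi\tau/t^2$ decreases.

(d) Put $\sigma=1+c^2-\psi\in[1,2]$. The first term of $H$ equals $wv[c^2/\gamma+\sigma/(1+vt^2)]$. Its derivative, multiplied by $t/(wv)$, is
$$\frac{c^2}\gamma\Big(\frac1\gamma-2s^2-\psi\Big)+\frac1{1+vt^2}\Big[\sigma\Big(1-\psi-\frac{3vt^2}{1+vt^2}\Big)-2s^2c^2-t\psi'\Big].$$
By (12), the first summand is positive. If $v\le1/2$, the bracket is at least
$$(1-0.0625-0.24)-0.32-0.1875>0.$$
If $v\ge1/2$, the bracket is at least $2(1-0.25-1.18)-0.5-0.75=-2.11$. In this case the first summand is at least
$$\frac{1/\gamma-v-v^2/4}{(1+0.64v^2)(1-v)}\ge\frac{1.4375}{0.58}>2.4.$$
This proves $H'>0$.

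*The value $H(t_*)$ is positive.* At $t_*$ we have $\tau_*=b/(1-b^3)$, and substitution gives
$$t_*^2H(t_*)=w_*\tau_*\big[(1-b)(1-b-b^2-3b^3)-(1+b)\psi_*\big].$$
From $\zeta\le1-b$, we get $\psi_*\le\zeta^2t_*^2/(2\varphi_*^2)\le b(1-b)/4$. For $b<0.425$, we have $1-b-b^2-3b^3>0.16>b(1+b)/4$. Hence $H(t_*)>0$.

Now take $B=\dot U(t_*)$. The function $\dot U-B=t^2H(t)-t_*^2H(t_*)$ has the sign of $t-t_*$, and its derivative at $t_*$ is positive. On the bounded interval $(0,1/\xi)$, the quantity $U(t)-U(t_*)-B\log R$ is therefore at least a positive multiple of $(t-t_*)^2$. Together with (13), this proves (11). ∎

### 3.3 A Lyapunov function

We now construct a storage function in the sense of Willems [11]. Fix the constants of Lemma 3, using the sharper choice when $\xi\ge5/4$. For a state, put $\delta=V\nu/m-1$. Define
$$\Phi_1(\omega)=M_1(\omega)+\frac{2\lambda m}z(A\log\delta-B\log V)-k_2\big[(t-t_*)^2+h-m\big]$$
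if $\delta>0$, and $\Phi_1=-\infty$ otherwise. Here $k_2=0$ if $\xi<5/4$, and $k_2=\lambda k_1/z$ otherwise.

Consider a solution of (7) with $\varepsilon=0$, $\delta>0$, and $p,p_+\ge0$. Then $m_+=m$ and
$$V_+\nu_+=c_+^2h_++s_+V_+\nu.\tag{14}$$
Equivalently, $\delta_+=Q(t_+)+P(t_+)\delta+c_+^2\eta$ with $\eta=p_+/m$. Every state satisfies the identity
$$M_1(\omega)+(1-z^2)a^2+2\lambda zh=\Big(\frac{\varphi V}z-\lambda\nu\Big)^2+\frac{2\lambda}z(wV\nu-\zeta h)-\lambda^2.$$
Put $J=D+\Phi_1(\omega_+)-\Phi_1(\omega)$ and $X=\varphi(t_+)V_+/z-\lambda\nu_+$. Applying the identity to $\omega_+$, we obtain
$$J=\lambda^2+q+\ell^2\chi^2+2\lambda^2(m-1)+X^2+\frac{2\lambda m}z\Theta+k_2\big[(t-t_*)^2+p-(t_+-t_*)^2-p_+\big],$$
where $\Theta$ is evaluated at $(t_+,\delta,\eta)$. By Lemma 3, $J\ge\lambda^2+q$. For $\xi\ge5/4$, there is $k_3>0$ such that
$$J\ge\lambda^2+q+k_3\big[p+p_++\ell^2\chi^2+(m-1)+(t-t_*)^2+(t_+-t_*)^2+(Y-1-\log Y)+X^2\big].\tag{15}$$
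In that case, $q\ge0$ and $J=\lambda^2$ hold together only at the tuple $T_*$ given by
$$\omega_+=\omega,\quad t=t_*,\quad \chi=h=1,\quad V\nu=1+b,\quad V^2=\frac{\lambda z(1+b)}{\varphi_*},\quad \ell=0,\quad D=\lambda^2.$$

**Lemma 4.** *There is a bounded continuous function $\Phi$ on $\Omega$ such that every $0$-transition satisfies*
$$D+\Phi(\omega_+)-\Phi(\omega)\ge\lambda^2.$$
*If $\xi\ge5/4$, equality is possible only at $T_*$, and $\Phi=\Phi_1$ near the state of $T_*$.*

*Proof.* Write $\Delta\Phi=\Phi(\omega_+)-\Phi(\omega)$. Let $D_1=\lambda^2+1$ and $C_1=2D_1\sqrt{C_0D_1}/(1-\bar s)$. For a large constant $C_2$, consider the continuous function
$$\Phi_2=\max\{\Phi_1,\ C_1\nu-C_2\}.$$
If $\Phi_2(\omega)=\Phi_1(\omega)$, then $D+\Delta\Phi_2\ge J$. We claim that otherwise $D+\Delta\Phi_2\ge D_1$.

Indeed, in that case $\Delta\Phi_2\ge C_1(\nu_+-\nu)\ge-2C_1$. We may thus assume $D\le D_1+2C_1$. These transitions form a compact set independent of $C_2$, on which $s_+\ge s_{\min}>0$. Put $\delta_1=s_{\min}(1-\bar s)/2$.

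If $\delta_+\ge\delta_1$, then $\Phi_1(\omega_+)$ is bounded below, and the claim holds for large $C_2$. If $\delta_+<\delta_1$, then (14) gives $s_+V_+\nu\le m(s_+^2+\delta_1)$. Hence
$$V_+(\nu_+-\nu)=c_+^2h_+-(1-s_+)V_+\nu\ge m\Big(1-s_+-\frac{\delta_1}{s_+}\Big)\ge\frac{1-\bar s}2.$$
Since $V_+\le\sqrt{C_0D}$, the choice of $C_1$ gives $D+C_1(\nu_+-\nu)\ge D_1$. The claim follows.

Now let $\Phi$ be $\Phi_2$ truncated to $[-C_3,C_3]$. For large $C_3$, the truncation does not affect transitions with $D\le D_1$. For $D>D_1$, we use $D+\Delta\Phi\ge\min\{D,\ D+\Delta\Phi_2\}$. This proves the inequality and the statement about equality. For large $C_2$ and $C_3$, we also have $\Phi=\Phi_1$ near the state of $T_*$. ∎

## 4 Worst-case examples

The examples combine a decaying coordinate with a rotation by a root of unity, as in the heavy-ball constructions [5, 6]. One data point is then changed so that the run starts with $d_0=-g_0$. Assumption 1 is not imposed in the next theorem.

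**Theorem 4.** *Let $2/3\le r<1$, let $s$ solve the first equation in (5), and let $\mu=(1-r)(1-s)$. For $K\in\{2,3\}$, define $L$ by*
$$L-\mu=2(r+s)\quad(K=2),\qquad L-\mu=\frac{3(r^2+rs+s^2)}{r+2s}\quad(K=3).$$
*Then $W_N(L/\mu)\ge r^{2N}/(3-2r)$ for every $N\ge1$.*

*Proof.* Let $u=e^{2\pi i/K}$ and $\varrho=(1-s)/(1-\operatorname{Re}u)\le2/3$. In $\mathbb R\times\mathbb C$, put
$$n_k=(\sqrt{1-\varrho},\sqrt\varrho\,u^k),\quad x_k=\sum_{j\ge k}r^jn_j,\quad g_k=r^k(n_k-sn_{k-1}),\quad f_k=\tfrac12g_k^Tx_k.$$
We also include the triple $(0,0,0)$. The $n_k$ are unit vectors, and $n_i^Tn_j=s$ unless $i\equiv j\pmod K$.

Write $x_k=(x_k^1,y_k)$. Then $g_k=(\mu x_k^1,\Lambda y_k)$, where $\Lambda-\mu=r(1-u)+s(1-\bar u)$. Hence
$$2I_{ij}=\Big(\operatorname{Re}\Lambda-\mu-\frac{|\Lambda-\mu|^2}{L-\mu}\Big)|y_i-y_j|^2-2\operatorname{Im}\Lambda\,\operatorname{Im}(y_i\bar y_j).$$
For $K=2$, we have $\Lambda=L$, and all $I_{ij}$ vanish. For $K=3$,
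$$2I_{ij}=(r-s)\big[\tfrac12|y_i-y_j|^2+\sqrt3\operatorname{Im}(y_i\bar y_j)\big].$$
Either the imaginary part vanishes, or the arguments of $y_i$ and $y_j$ differ by $\pm2\pi/3$. In the latter case $|y_i-y_j|^2\ge3|y_i||y_j|$. Since $r>s$, we get $I_{ij}\ge0$.

Next, put $v=s(sn_0-n_{-1})$ and $\tau=\|v\|^2/(2(L-\mu))$. Note that $v^Tg_0=\|v\|^2=s^2(1-s^2)$. Replace $g_0$ by $g_0-v=(1-s^2)n_0$, and replace $f_0$ by $f_0+\tau$. For $j\ne0$, set
$$E_j=\frac{v^T\big(g_j+\mu(x_0-x_j)\big)}{L-\mu}.$$
The replacement adds $2\tau-E_j$ to $I_{0j}$, and it adds $-E_j-v^T(x_0-x_j)$ to $I_{j0}$.

The product $v^Tn_i$ equals $0$ for $i\equiv0$, equals $-s(1-s^2)$ for $i\equiv-1$, and equals $-s^2(1-s)$ otherwise. Therefore $v^T(x_0-x_j)\le0$. For $j\not\equiv0$, and for the zero triple, we also have $v^Tg_j\le0$, so both additions are nonnegative.

For $j\equiv0$, we have $v^Tg_j=r^j\|v\|^2$, so $E_j\le2\tau$. Since $L-\mu\ge3s$,
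$$-v^T(x_0-x_j)\ge r^{K-1}s(1-s^2)\ge2\tau.$$
Both additions are again nonnegative. By Theorem 3, some $f\in\mathcal F_{\mu,L}$ interpolates the zero triple and the modified data for $0\le k\le N$.

These data satisfy $g_{k+1}^Tn_k=0$, $g_k^Tn_k=r^kc^2$, and $\|g_{k+1}\|=r^{k+1}c$. Since $\xi+c/r=c/s$, induction with (6) shows that Algorithm 1 has directions $n_k$ and iterates $x_k$. Finally, $f_0\ge(1-s)/(6(1-r))$ and $\tau\le(1-s)/3$. Thus
$$f_N/(f_0+\tau)\ge r^{2N}/(3-2r).\qquad∎$$

*Proof of Theorem 2.* Let $\eta>0$. By Lemma 4, property (C), and the boundedness of $\Phi$, every $\varepsilon$-transition with small $\varepsilon$ satisfies $D+\Delta\Phi\ge\lambda^2-\eta$. Summing along a run with $x_N\neq0$, we obtain
$$\frac{f(x_N)}{f(x_0)}=\prod_{k<N}(1-\varepsilon^2D_k)\le\exp\Big(-\frac{N(\lambda^2-\eta)-2C_3}\kappa\Big).$$
Hence $S_-\ge\lambda^2/4$. Lemma 3 gives all the stated lower bounds, since $S_1=S_2$ at $\bar\xi$.

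In Theorem 4, the ratio $\kappa=L/\mu$ is continuous in $r$ and tends to infinity as $r\to1$. In this limit, $s\to b$ and $\kappa(1-r)/2\to S_K$. Hence $S_+\le\min\{S_2,S_3\}$.

For $K=2$, we have $r=r_\kappa$, so $\frac\kappa4\log r_\kappa^{-2}\to S_2$. Finally, $S_3<S_2$ is equivalent to $b^2+3b>1$, that is, to $\xi<\underline\xi$. This proves the last statement. ∎

Table 1 evaluates the formulas, with lower bounds rounded down and upper bounds rounded up. The bounds of Theorem 2 also coincide at $b=(\sqrt3-1)/2$, where $\xi\approx1.612$.

**Table 1:** Worst-case gain over steepest descent as $\kappa\to\infty$.

| $\xi$ | $b$ | Lower bound from [1, 2] | New lower bound | Upper bound |
|---|---|---|---|---|
| 1.3 (MPRP\* in [12]) | 0.4121 | 0.24 | 2.196 | 2.213 |
| 1.5 (MHS\* in [12]) | 0.3813 | 0.28 | 2.098 | 2.100 |
| 2 | 0.3213 | 0.38 | 1.903 | 1.917 |
| 4 | 0.1969 | 0.60 | 1.490 | 1.491 |

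## 5 The exact rate

For Theorem 1, the loss $\eta$ in the preceding proof must be removed. We correct $\Phi$ by a small linear term obtained from Lagrange multipliers, in the manner of the rotated costs of optimal control [3].

*Proof of Theorem 1.* The lower bound is Theorem 4 with $K=2$, since $1-r_\kappa=O(1/\kappa)$. For the upper bound, denote the constants of Lemma 3 by $z_0$ and $\lambda_0$. The functions $\Phi_1$ and $\Phi$ are formed with these constants and remain fixed. The parameters $z,\lambda$ in the definition of $q$ will vary.

**Step 1: The zigzag.** Scale the example with $K=2$ to satisfy Assumption 1, and let $T_\varepsilon$ be its step from $x_1$ to $x_2$. This step acts as a reflection followed by multiplication by $r_\kappa$. Hence $\omega_+=\omega$, and its value of $D$ is
$$D_\varepsilon=\kappa(1-r_\kappa^2)\to4S_2=\lambda_0^2.$$
By (C) and Lemma 4, $T_\varepsilon\to T_*$. We put $T_0=T_*$.

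The interpolation inequalities among $x_1$, $x_2$, and $0$ are equalities, and the cosine between $g_1$ and $g_2$ is $-s$. Therefore, at $T_\varepsilon$,
$$p=p_+=0,\qquad q_0:=D-a^2(1+r^2+2rs)-\ell^2\chi^2+2\varepsilon\ell\chi V=0.$$

**Step 2: Local coordinates.** Let $y=(V,t,\nu,\chi,t_+,\ell)$. At $\varepsilon=0$, equations (7) and the definitions in (8) successively determine $h,\chi_+,V_+,h_+,\nu_+,D$ from $(y,p,p_+,q)$. By the implicit function theorem, $(y,p,p_+,q)$ are coordinates on the solutions of (7) near $T_*$. They depend smoothly on $(\varepsilon,z,\lambda)$ near $(0,z_0,\lambda_0)$.

At the base point, (15) shows that $\nabla_yJ=0$ and that the derivatives of $J$ in $p,p_+,q$ are positive. It also shows that $\nabla_y^2J$ is positive definite, because $\ell,\chi,t,t_+,Y,X$ have independent differentials in $y$. Indeed, if the first four differentials vanish, then $dY=d(V\nu)/b$. If this also vanishes, then $dX$ is a positive multiple of $dV$.

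Define
$$\Gamma=\Big(V_+-V,\ t_+-t,\ \nu_+-\nu,\ \frac{\chi_+-\chi}\varepsilon\Big).$$
The last component is $\chi(\vartheta/r-1)/\varepsilon$, which extends smoothly to $-\ell\nu\chi$ at $\varepsilon=0$. At the base point, the derivative of $\Gamma$ in $(t_+,t,\nu,\ell)$ is triangular and invertible.

**Step 3: Choice of $z$ and $\lambda$.** Let $\mathcal S_\varepsilon$ be the three-dimensional manifold of nearby solutions with $\Gamma=0$ and $p=p_+=0$. It does not depend on $z$ or $\lambda$. On it, $\omega_+=\omega$, $\vartheta=r$, and $J=D$. Put
$$E=\frac{V\nu-h}{sa}>0,\qquad Z=1-\nu^2-E^2.$$
On $\mathcal S_0$, the variables $(V,\chi,D)$ are coordinates and $Z=1-2(1+b)m^2/V^2$. Hence $(Z,\chi,D)$ are coordinates on $\mathcal S_\varepsilon$ for small $\varepsilon$. At $T_\varepsilon$ we have $Z=0$, because $e_k$ lies in the plane of $n_k$ and $G_k$. We shall arrange that
$$\partial q/\partial Z=\partial q/\partial\chi=0\quad\text{at }T_\varepsilon.\tag{16}$$

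With $\bar\nu=(\nu-\varepsilon\ell)/r$, equation (7) gives $\nu=ch/a+s\bar\nu$ and $E=c\bar\nu-sh/a$. Thus $1-Z=(h/a)^2+\bar\nu^2$. Since $r^2=1-\nu^2+r^2\bar\nu^2$, we obtain
$$rh/a=\sqrt{1-\nu^2-r^2Z},\qquad E=\sqrt{1-\nu^2-Z}.$$
Substitution in $M$ yields
$$q=q_0+\Big[a\Big(zr+\frac sz\Big)-\lambda\sqrt{1-\nu^2}\Big]^2+\frac{\lambda a(zr^3+s/z)}{\sqrt{1-\nu^2}}\,Z+O(Z^2).\tag{17}$$
For given $z$, choose $\lambda$ so that the square vanishes at $T_\varepsilon$. Then $q(T_\varepsilon)=0$. For $(\varepsilon,z)=(0,z_0)$, this choice gives $\lambda_0$, because $q=q_0=0$ at $T_*$. At $T_\varepsilon$ we now have
$$\frac{\partial q}{\partial Z}=\frac{\partial q_0}{\partial Z}+\frac{a^2(zr+s/z)(zr^3+s/z)}{1-\nu^2}.$$

This expression vanishes for $(\varepsilon,z)=(0,z_0)$, because by (15) the function $D-q$ on $\mathcal S_0$ is minimal at $T_*$. At $\varepsilon=0$, it depends on $z$ only through a positive multiple of $(z+b/z)^2$, which is strictly increasing near $z_0>\sqrt b$. By continuity, it has a zero $z(\varepsilon)\to z_0$. We fix this value and the corresponding $\lambda(\varepsilon)\to\lambda_0$.

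It remains to check the second equation in (16). Keep $t,\nu,\ell,h/a,D$ at their values in $T_\varepsilon$, and vary $(a,\chi)$ subject to $p=0$, that is,
$$2(h/a)\,a\chi-\chi^2-\varepsilon^2a^2=1.$$
This preserves (7) and $Z=0$, so it describes the $\chi$-coordinate line. Multiply the term $D$ in $q_0$ by the left-hand side. On this line, $q_0$ then agrees with the quadratic form
$$-2(1+rs)a^2+2\big(D\,(h/a)+\varepsilon\ell c\big)a\chi-(D+\ell^2)\chi^2$$
in $(a,\chi)$. The form vanishes at $T_\varepsilon$, so its gradient vanishes there provided that $2(1+rs)a^2=(D+\ell^2)\chi^2$. In the original variables, this condition reads
$$\|g_1-g_2\|^2+(1-r^2)\|g_1\|^2=\|x_1-x_2\|^2+(1-r^2)\|x_1\|^2.$$
Write $x_1=(u_1,u_2)$, so that $x_2=r(u_1,-u_2)$ and $g_1=(\mu u_1,Lu_2)$. Exact line search gives $\mu(1-r)u_1^2=L(1+r)u_2^2$. Since $\mu L=1$, both sides of the condition equal $2(L+\mu)\mu(1-r)u_1^2$. By (17), this proves (16).

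**Step 4: The local inequality.** Since $\partial q/\partial D\to1$, (16) says that $T_\varepsilon$ is a critical point of $J$ subject to $\Gamma=0$ and $p=p_+=q=0$. Hence there is $\pi_\varepsilon\in\mathbb R^4$ with
$$\nabla_y(J+\pi_\varepsilon^T\Gamma)=0\quad\text{at }T_\varepsilon.$$
Moreover, $\pi_\varepsilon\to0$, because $\nabla_yJ\to0$ and the derivative of $\Gamma$ has full rank.

By Step 2, there is a fixed coordinate box on which, for small $\varepsilon$, the function $J+\pi_\varepsilon^T\Gamma$ is convex in $y$ and increasing in $p,p_+,q$. Steps of the algorithm have $p,p_+,q\ge0$ by Lemma 2. Therefore every step in a fixed open neighborhood $\mathcal N$ of $T_*$ satisfies
$$D+\Delta\Phi+\pi_\varepsilon^T\Gamma\ge D_\varepsilon.\tag{18}$$

**Step 5: All other steps.** There is $k_4>0$ such that, for small $\varepsilon$, every step outside $\mathcal N$ satisfies
$$D+\Delta\Phi\ge\lambda_0^2+k_4(1+D).$$
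For large $D$, this follows from the boundedness of $\Phi$. For bounded $D$, it follows from (C) and the strict inequality in Lemma 4.

By (7), $|\chi_+-\chi|\le2\varepsilon^2D+\varepsilon|\ell|\chi$. Together with (9), this gives $\|\Gamma\|=O(1+D)$. Since $\pi_\varepsilon\to0$ and $D_\varepsilon\to\lambda_0^2$, inequality (18) holds for every step when $\varepsilon$ is small.

Sum (18) along a run with $x_N\ne0$. Both $\Delta\Phi$ and $\Gamma$ telescope, and the boundary terms are $O(1/\varepsilon)$ by Lemma 2. Thus $\sum_{k<N}D_k\ge ND_\varepsilon-C_4/\varepsilon$ for a constant $C_4$. Concavity of the logarithm now gives
$$\frac{f(x_N)}{f(x_0)}=\prod_{k<N}(1-\varepsilon^2D_k)\le r_\kappa^{2N}\exp\Big(-\frac{\varepsilon^2}{r_\kappa^2}\sum_{k<N}(D_k-D_\varepsilon)\Big)\le r_\kappa^{2N}e^{C_4\varepsilon/r_\kappa^2}.$$
This concludes the proof. ∎

## 6 Conclusion

This paper studied the MHS\* and MPRP\* methods with exact line search on smooth strongly convex functions. For every fixed $\xi>0$ and large $\kappa$, their worst-case linear rate is better than that of steepest descent. For $\xi>\bar\xi$ and large $\kappa$, the rate is exactly $r_\kappa^2$.

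The threshold $\kappa_0(\xi)$ comes from a compactness argument and is not explicit. We have not decided whether the formula $\rho=r_\kappa^2$ holds for large $\kappa$ when $\underline\xi\le\xi\le\bar\xi$. Inexact line searches, under which the two methods differ and the parameters $\eta_1,\eta_2$ matter, are not covered.
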